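# The computational cost of norm-based device selection in federated learning

Claude

*Autonomous unpublished manuscript*

**Federated learning (FL) can save uplink resources by favoring devices whose model updates have large norms. To learn these norms, however, the controller asks all $U$ devices to run $\tau$ local steps, although only $R$ of them will transmit. Here we ask how much of this computation is needed. For smooth convex losses and full-gradient local steps, we show that $R$ devices can be drawn from exactly the norm-proportional distribution with $O(U+\sqrt{RU\tau})$ expected gradient evaluations, in place of $U\tau$. This order is optimal among all randomized procedures when $U\ge 20R$, the step size is the reciprocal of the smoothness constant, and the model dimension is large. In the same regime, order $U\sqrt\tau$ evaluations are necessary if each device reports only once. Without convexity, order $U\tau$ are necessary once $\tau\ge20\ln U$. For smooth convex losses with stochastic gradients of bounded variance, $O(U+R\tau)$ evaluations give an unbiased aggregate that obeys the variance bound of ideal norm-proportional sampling, up to a constant factor and the usual gradient-noise term.**

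federated learning | device selection | oracle complexity

In FL, devices train a shared model on their own data and send updates to a central controller (CC) (1). A wireless uplink carries only a few updates at a time, so the CC must choose whom to hear. Chen et al. (2) proposed a framework in which every device completes its local training and reports the norm of its accumulated gradient. The CC then samples devices according to these norms and their distances, and the selected devices transmit quantized updates. Norm-based probabilities are also known to minimize variance among independent sampling rules with inverse-probability weights (3).

Both schemes pay for their communication savings with computation. When a hundred devices are selected from a hundred thousand, 99.9% of the training serves only to produce norms. This appears hard to avoid. Two devices with the same initial gradient can have updates whose norms differ by a factor of $\tau$, and each selection probability depends on all the norms through its denominator.

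Earlier methods lower this cost by changing the selection rule. Some estimate the probabilities from previous iterations (4, 5). Others, which are closest to ours, use a short probe, such as the loss after one epoch (6) or an initial gradient norm (7). These methods do not reproduce the distribution defined by the current completed updates. We know of no earlier exact method that avoids training all devices, and of no lower bound for the task.

In this study, we determine the cost of that distribution for convex losses. We first bound the norm of a completed update using only the beginning of its trajectory. We then design a screening scheme in which the CC sends random thresholds and each device computes only until it can answer a comparison. Next, we prove a matching lower bound and show that both feedback and convexity are needed. Finally, we treat stochastic gradients. The scheme uses rejection sampling with successively refined bounds (8), and its early stopping resembles successive halving (9).

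> **Significance**
>
> Selecting devices by the size of their updates seems to require computing every update first. For convex models trained by gradient descent, we show that the same random choice can be made with far less work in a large network, and we identify the optimal amount. When the number of devices is small compared with the total number of steps run by the selected devices, selection takes a vanishing fraction of the training effort.

## Computation-Efficient Device Selection

**Norm-Based Selection.** Consider one FL iteration with global model $b\in\mathbb R^d$. Device $i$ holds $N_i$ samples with average loss $f_i$, and $N=\sum_iN_i$. Unless stated otherwise, each $f_i$ is convex and $\rho$-smooth, and local training uses full gradients with a step size $\lambda\le1/\rho$ that is constant within the iteration:

$$o_i^0=b,\qquad o_i^{k+1}=o_i^k-\lambda\nabla f_i(o_i^k). \tag{1}$$

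Write $D_{i,s}=\|o_i^s-b\|$ and $r_i=D_{i,\tau}$. The accumulated gradient used in ref. 2 has norm $N_ir_i/\lambda$, so the selection rule of that work is

$$p_i=\alpha\frac{N_ir_i}{\sum_jN_jr_j}+(1-\alpha)q_i. \tag{2}$$

Here $0<\alpha\le1$, not all $r_j$ vanish, and $q$ is a known distribution. In ref. 2, $q$ favors nearby devices. We allow any $q$.

We treat two ways of selecting $R\le U$ devices. *Independent draws* are sampled from $p$ with replacement. *Distinct draws* are sampled successively from $p$ restricted to the devices not yet chosen, assuming that at least $R$ of the $p_i$ are positive.

**Computation Model.** An *evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen device $i$ and point $x$. The cost of a procedure is its total number of evaluations. In a *stage*, the CC sends messages, the devices compute separately, and they report back. As in ref. 2, scalar reports are real numbers. The direct implementation of Eq. **2** has one stage and costs $U\tau$.

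**Early Bounds on the Update Norm.** A convex gradient trajectory can neither speed up nor return close to its starting point. Specifically, for $1\le s\le\tau$,

$$\tfrac12D_{i,s}\le r_i\le\frac{2\tau}{s}D_{i,s} \tag{3}$$

(*SI Appendix*, section 1). Moreover, for $0<\varepsilon\le1/2$, a device can deterministically compute a number $\widetilde D_i(s,\varepsilon)$ with

$$|\widetilde D_i(s,\varepsilon)-D_{i,s}|\le\varepsilon D_{i,s} \tag{4}$$

using $O(\sqrt{s/\varepsilon}\,\ln(1/\varepsilon))$ evaluations (*SI Appendix*, section 2). We regard these facts as tools rather than contributions. They follow from standard arguments for gradient trajectories (10, 11), the error analysis of implicit Euler steps (12), and accelerated optimization (13).

Fix an integer $s_0\in[1,\tau]$. Define the horizons $s_j=\min(2^js_0,\tau)$ up to the first index $J$ with $s_J=\tau$, and put $u_{i,j}=4(\tau/s_j)\widetilde D_i(s_j,1/2)$. By Eqs. **3** and **4**, this number costs $O(\sqrt{s_j})$ evaluations and satisfies

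$$r_i\le u_{i,j}\le\frac{12\tau}{s_j}\,r_i. \tag{5}$$

**Probabilistic Screening Scheme.** Given known weights $w_i\ge0$ with $\sum_iw_ir_i>0$, the following steps draw a device with probability proportional to $w_ir_i$.

1. Every device reports $u_{i,0}$. This is done once for all draws.
2. The CC proposes device $i$ with probability proportional to $w_iu_{i,0}$ and sends it a threshold $\theta$, uniform on $(0,u_{i,0})$.
3. The device computes $u_{i,1},\dots,u_{i,J}$ in order. It rejects as soon as one of them is below $\theta$.
4. If it has not rejected, the device computes $\widetilde D=\widetilde D_i(\tau,\varepsilon)$ for $\varepsilon=1/4,1/8,\dots$. It accepts once $\theta<\widetilde D/(1+\varepsilon)$ and rejects once $\theta>\widetilde D/(1-\varepsilon)$.

Steps 2 through 4 are repeated, and the accepted proposals are the draws. With probability one, a proposal is accepted precisely when $\theta<r_i$. The denominator of Eq. **2** is never computed.

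To avoid a long sequence of exchanges, the CC issues proposals in parallel batches. It sets the batch size from a small pilot that estimates the mean work per proposal, so it does not need to estimate the acceptance rate (*SI Appendix*, section 3).

**Complexity Analysis.** All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1.** *Let the losses be convex and $\rho$-smooth, and let local training follow Eq. 1 with $\lambda\le1/\rho$. The screening scheme produces $R$ independent draws from exactly the distribution in Eq. 2. In expectation, it uses*

$$O\big(U+\sqrt{\alpha RU\tau}\big) \tag{6}$$

*evaluations, $O(U)$ scalar messages, and at most four stages. It also produces $R$ distinct draws exactly, using in expectation $O(U+\sqrt{RU\tau})$ evaluations, $O(U)$ scalar messages, and $O(R)$ stages.*

The proof is in *SI Appendix*, section 3. The theorem needs no bound on the gradients or on data heterogeneity. After selection, the chosen devices run Eq. **1**, so a whole iteration costs at most $R\tau+O(U+\sqrt{RU\tau})$. This is $(1+o(1))R\tau$ when $U=o(R\tau)$, which is asymptotically the cost of uniform selection. Since the sampling is exact, the sequence of global models has the same distribution as under the direct implementation. The quantizer and resource allocation of ref. 2 can be used unchanged.

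The next result applies even to approximate procedures with unlimited communication.

**Theorem 2.** *Let $\lambda=1/\rho$, $\alpha R\ge1$, and $U\ge20R$. Let the $N_i$ be equal, and let $d$ be sufficiently large in terms of $\tau$. Consider a randomized procedure whose output is within total variation distance $0.1$ of $R$ independent draws, or of $R$ distinct draws, from Eq. 2 for all convex $\rho$-smooth losses. Its worst-case expected cost is*

1. *$\Omega(U+\sqrt{\alpha RU\tau})$ in all cases;*
2. *$\Omega(U\sqrt{\alpha\tau})$ if it has a single stage;*
3. *$\Omega(U\tau)$ if its guarantee also covers nonconvex $\rho$-smooth losses and $\tau\ge20\ln U$.*

The proof is in *SI Appendix*, section 4. It adapts Nesterov's chain function (14) and the flattened, randomly rotated chains of Woodworth and Srebro (15).

Under these conditions, Eq. **6** is optimal in all four parameters, and the bound for distinct draws is optimal for every fixed $\alpha$. Part 2 shows that faster computation on each device cannot by itself attain Eq. **6**: for $U\le\alpha R\tau$, feedback from the CC saves at least a further factor of order $\sqrt{U/R}$. Part 3 shows that the direct implementation in ref. 2 has optimal worst-case order for general smooth losses.

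**Stochastic Local Training.** Suppose now that each evaluation returns a fresh unbiased gradient estimate with variance at most $\sigma^2$, where $\sigma>0$ is known. Let $\Delta_i$ be the update produced by $\tau$ steps of stochastic gradient descent (SGD) from $b$.

In this setting we do not reproduce Eq. **2**. We recover instead the variance guarantee that motivates norm-based selection. If all updates were available, $R$ norm-proportional draws with inverse-probability weights would have sampling variance at most $R^{-1}\big(\sum_i\frac{N_i}{N}\|\Delta_i\|\big)^2$, with equality when the weighted updates sum to zero.

**Theorem 3.** *Let the losses be convex and $\rho$-smooth, with $\lambda\le1/\rho$ and stochastic gradients as above. There is a procedure with $O(U+R\tau)$ evaluations, $\lfloor\log_2\tau\rfloor+1$ stages of scalar reports, and at most $R$ vector uploads whose output satisfies $\mathbb E\widehat\Delta=\sum_i\frac{N_i}{N}\mathbb E\Delta_i$ and*

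$$\mathbb E\|\widehat\Delta-\mathbb E\widehat\Delta\|^2\le\frac CR\bigg[\Big(\sum_i\frac{N_i}{N}\mathbb E\|\Delta_i\|\Big)^2+\lambda^2\sigma^2\tau\bigg], \tag{7}$$

*where $C$ is an absolute constant.*

The proof, in *SI Appendix*, section 5, replaces rejection by repeated resampling, as in particle methods (16). The last term in Eq. **7** is the usual noise bound for an average of $R$ local SGD runs.

**Extensions.** Several questions remain open. We do not know whether distinct draws can always attain the optimal cost in a constant number of stages. Our lower bounds use dimension polynomial in $\tau$ for convex losses, but exponential in $\tau$ for nonconvex losses. They therefore leave room for savings on nonconvex models of moderate size or special structure. Step sizes that vary within an iteration are also not covered.

## Results

**A Variant with Explicit Constants.** The constants in *Theorem 1* are large. We therefore give a simpler variant in which devices only follow their ordinary training trajectories. For $0\le s<\tau$, let

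$$v_{i,s}=D_{i,s}+(\tau-s)\lambda\|\nabla f_i(o_i^s)\|.$$

Every device reports $v_{i,0}$, which replaces $u_{i,0}$ in step 2. Proposals are made one at a time. The proposed device trains until some $v_{i,s}$ falls below $\theta$, in which case it rejects. If it finishes training, it accepts when $\theta<r_i$.

**Proposition 1.** *Under the assumptions of Theorem 1, this variant produces $R$ independent or distinct draws exactly. Its expected cost, including the training of the selected devices, is at most $U+R\tau(5+2\ln\tau)$.*

**Guaranteed Savings.** Table 1 evaluates this bound, which is proved in *SI Appendix*, section 3. The savings require $U$ to be much larger than $R$. For the small network simulated in ref. 2, with $U=15$ and $R=10$, the bound gives no improvement.

**Table 1. Gradient evaluations per FL iteration**

| $U$ | $R$ | $\tau$ | Direct implementation | Proposition 1, at most | Saving factor, at least |
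|---|---|---|---|---|---|
| $10^4$ | 10 | 20 | $2\times10^5$ | $1.22\times10^4$ | 16 |
| $10^5$ | 100 | 100 | $10^7$ | $2.43\times10^5$ | 41 |
| $10^6$ | 100 | 1,000 | $10^9$ | $2.89\times10^6$ | 346 |

## Materials and Methods

The study is analytical, and Table 1 involves no simulation. In the proofs, we replace each loss by $\lambda f_i$ and $\sigma$ by $\lambda\sigma$. The losses are then 1-smooth and the step size is 1.

For a convex 1-smooth $f$, let $T=I-\nabla f$, and let $P_hz$ be the minimizer of $f(y)+\|y-z\|^2/(2h)$. We use the following standard facts (10, 14). The maps $T$, $P_h$, and $I-P_h$ are nonexpansive, $z-P_hz=h\nabla f(P_hz)$, and

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.$$

We also use the accelerated method of Ghadimi and Lan (13). Let $F$ be $\mu$-strongly convex and $\beta$-smooth with minimizer $y^*$. Starting from $y_0$ and using $n$ stochastic gradients of variance at most $\sigma^2$, the method returns $y$ with

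$$\mathbb EF(y)-F(y^*)=O\big(\beta\|y_0-y^*\|^2/n^2+\sigma^2/(\mu n)\big).$$

It is deterministic when $\sigma=0$. Applied to the problem defining $P_hz$ with $h\ge1$, it gives

$$\mathbb E\|y-P_hz\|^2=O\big(h\|y_0-P_hz\|^2/n^2+\sigma^2h^2/n\big). \tag{8}$$

## SI Appendix

### 1. Bounds along a gradient trajectory

We drop the device index and write $x_k=T^kx_0$, $g_k=\nabla f(x_k)$, and $D_k=\|x_k-x_0\|$.

**Lemma 1.** *The norms $\|g_k\|$ are nonincreasing. For $1\le s\le n$,*

$$D_s\le2D_n,\qquad s\|g_s\|\le2D_n,\qquad D_n\le2(n/s)D_s.$$

*Proof.* Put $\delta=g_k-g_{k+1}$. Since $x_k-x_{k+1}=g_k$, we have $\langle g_k,\delta\rangle\ge\|\delta\|^2$. Hence

$$0\le\langle g_k,\delta\rangle\le2\langle g_k,\delta\rangle-\|\delta\|^2=\|g_k\|^2-\|g_{k+1}\|^2. \tag{S1}$$

Smoothness gives $f(x_{k+1})\le f(x_k)-\frac12\|g_k\|^2$. Combining this with $f(x_k)\le f(y)+\langle g_k,x_k-y\rangle$ gives, for every $y$,

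$$2\big(f(x_{k+1})-f(y)\big)\le\|x_k-y\|^2-\|x_{k+1}-y\|^2. \tag{S2}$$

Take $y=x_n$. The left side is nonnegative for $k<n$, so $\|x_s-x_n\|\le D_n$ and $D_s\le2D_n$. Summing Eq. **S2** also yields

$$D_n^2\ge2\sum_{k=1}^s\big(f(x_k)-f(x_s)\big)\ge\frac{s(s-1)}2\|g_s\|^2.$$

This proves the second inequality for $s\ge2$. For $s=1$, use $\|g_1\|\le D_1\le2D_n$. Finally, the second inequality with $n=s$ gives $D_n\le D_s+(n-s)\|g_s\|\le2(n/s)D_s$. ∎

### 2. Proof of Eq. 4

*Comparison with proximal steps.* Let $n\ge m\ge1$ be integers, $h=n/m$, and $G=\|\nabla f(x)\|$. Following the method of ref. 12, we show that

$$\|T^nx-P_h^mx\|\le2hG. \tag{S3}$$

For this step, put $x_k=T^kx$, $z_j=P_h^jx$, and $a_j=\nabla f(z_j)$. Let $x(t)$ and $z(t)$ interpolate these points linearly at the times $k$ and $jh$, respectively.

For $y$ on a segment $[v,v']$, convexity gives

$$0\le f(y)-f(v)-\langle\nabla f(v),y-v\rangle\le\langle\nabla f(v')-\nabla f(v),v'-v\rangle.$$

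For $(v,v')=(x_k,x_{k+1})$, the right side is at most $e_k=\|g_k\|^2-\|g_{k+1}\|^2$, by Eq. **S1**. For $(v,v')=(z_{j+1},z_j)$, it equals $h\langle a_j-a_{j+1},a_{j+1}\rangle$, which is at most $e_j'=\frac h2(\|a_j\|^2-\|a_{j+1}\|^2)$. In particular, $e'_j\ge0$, so $\|a_j\|\le G$.

For $t\in(k,k+1)\cap(jh,(j+1)h)$, the tangent inequalities at $x_k$ and $z_{j+1}$ now give

$$f(z(t))\ge f(x(t))+\langle g_k,z(t)-x(t)\rangle-e_k,$$

$$f(x(t))\ge f(z(t))+\langle a_{j+1},x(t)-z(t)\rangle-e_j'.$$

The two curves have velocities $-g_k$ and $-a_{j+1}$. Adding the inequalities therefore gives $\frac{d}{dt}\frac12\|x(t)-z(t)\|^2\le e_k+e'_j$. On integration both terms telescope, so $\|x_n-z_m\|^2\le(2+h^2)G^2$. This proves Eq. **S3**.

*Inexact steps.* By Eq. **8** with $\sigma=0$, $O(\sqrt h)$ evaluations halve the distance to $P_hz$. Starting at $z$ and restarting, we reach error $m^{-2}\|z-P_hz\|$ in $O(\sqrt h\ln m)$ evaluations, for $m\ge2$.

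Take $m$ such inexact steps from a point at distance $E_0$ from $x$, and let $E_j$ be the distance from the $j$th computed point to $z_j$. Since $P_h$ and $I-P_h$ are nonexpansive,

$$E_{j+1}\le E_j+m^{-2}(E_j+hG).$$

Thus $E_m\le e^{1/m}(E_0+hG)$. By Eq. **S3**, the last computed point is within

$$e^{1/m}(E_0+3hG) \tag{S4}$$

of $T^nx$. The cost is $O(\sqrt{nm}\ln m)$.

*Dyadic blocks.* Return to the trajectory from $x_0=b$. Put $k_\ell=\lceil s2^{-\ell}\rceil$. Compute $x_1$ exactly, and then advance from time $k_{\ell+1}$ to time $k_\ell$ for each $\ell\ge0$ with $2^\ell<s$, in decreasing order of $\ell$. This block has length $n_\ell=\lfloor k_\ell/2\rfloor\le\min(k_{\ell+1},s2^{-\ell})$.

Set $m_\ell=\lceil32\cdot2^{\ell/2}/\varepsilon\rceil$. If $n_\ell\le m_\ell$, take ordinary gradient steps, which do not increase the error. Otherwise take $m_\ell$ inexact proximal steps. In that case *Lemma 1* gives $hG\le2D_s/m_\ell$ at $x=x_{k_{\ell+1}}$.

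Since $\sum_\ell1/m_\ell\le\varepsilon/8$, Eq. **S4** bounds the final error by $e^{\varepsilon/8}(6\varepsilon/8)D_s\le\varepsilon D_s$. We let $\widetilde D(s,\varepsilon)$ be the distance from the final point to $x_0$. The total cost is

$$1+O\Big(\sum_\ell\sqrt{n_\ell m_\ell}\ln m_\ell\Big)=O\Big(\sqrt{s/\varepsilon}\sum_{\ell\ge0}2^{-\ell/4}\big(\ell+\ln(1/\varepsilon)\big)\Big),$$

which is $O(\sqrt{s/\varepsilon}\ln(1/\varepsilon))$. ∎

### 3. Proofs of Theorem 1 and Proposition 1

*One proposal.* Let $H=\sum_iw_iu_{i,0}$. The pair $(i,\theta)$ has density $w_i/H$ on $0<\theta<u_{i,0}$. By Eqs. **4** and **5**, the test terminates with the correct answer unless $\theta=r_i$. Hence device $i$ is proposed and accepts with probability $w_ir_i/H$. Accepted proposals thus have the required distribution, and the acceptance probability is $\pi=\sum_iw_ir_i/H$.

Let $X=\sqrt{s_j}$, where $j$ is the last index for which $u_{i,j}$ is computed, and let $\kappa=\mathbb EX$. Then $\sqrt{s_0}\le X\le\sqrt\tau$. Index $j\ge1$ is reached only if $\theta\le u_{i,j-1}$, which by Eq. **5** has probability at most $12\pi\tau/s_{j-1}$. Eq. **5** also gives $1\le12\pi\tau/s_0$. With $\chi=\tau/\sqrt{s_0}$, we obtain

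$$\kappa\le12\pi\chi\Big(1+\sqrt2\sum_{j\ge0}2^{-j/2}\Big)\le70\pi\chi. \tag{S5}$$

Step 3 and the first level of step 4 together cost $O(X)$. The test continues beyond accuracy $\varepsilon$ only if

$$\frac{1-\varepsilon}{1+\varepsilon}r_i\le\theta\le\frac{1+\varepsilon}{1-\varepsilon}r_i,$$

which has probability at most $5\varepsilon\pi$. Summing over dyadic $\varepsilon$, the remaining expected cost is $O(\pi\sqrt\tau\sum_\varepsilon\sqrt\varepsilon\ln(1/\varepsilon))=O(\pi\sqrt\tau)$. Every accepted proposal has $X=\sqrt\tau$, so $\pi\sqrt\tau\le\kappa$. A proposal therefore costs $O(\kappa)$ in expectation.

*Batches.* To obtain $k\ge1$ draws, first run $m=\lceil\sqrt{\tau/s_0}\rceil$ pilot proposals in one stage, at expected cost $O(m\sqrt\tau)=O(\chi)$. Keep only their values $X_1,\dots,X_m$, and set

$$\widehat\kappa=\frac{\sqrt\tau+X_1+\dots+X_m}{m+1}.$$

Then $\mathbb E\widehat\kappa\le\sqrt{s_0}+\kappa\le2\kappa$. If $X_0$ is a further independent copy of $X$, then $X_0\le\sqrt\tau$ and symmetry give

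$$\mathbb E\frac\kappa{\widehat\kappa}=\mathbb E\frac{X_0}{\widehat\kappa}\le(m+1)\,\mathbb E\frac{X_0}{X_0+\dots+X_m}=1.$$

Now issue fresh proposals in ordered batches of size $n=\lceil140k\chi/\widehat\kappa\rceil$, and return the first $k$ accepted ones. These are independent exact draws. The index $V$ of the $k$th acceptance is independent of the pilot and has mean $k/\pi$. By Eq. **S5**, the expected number of batches is

$$\mathbb E\lceil V/n\rceil\le1+\frac{2\kappa}{140\pi\chi}\le2.$$

Given the pilot, the number of proposals issued is a stopping time bounded by $V+n$. Also $\kappa\,\mathbb E(V+n)\le210k\chi+\kappa=O(k\chi)$. By Wald's identity, the expected cost is $O(k\chi)$. Since $\kappa\ge\sqrt{s_0}$, the expected number of proposals, including the pilot, is $O(k\tau/s_0)$.

*Independent draws.* Take $s_0=\lceil\alpha R\tau/U\rceil$ and $w_i=N_i$. Independently assign each of the $R$ draws to the screening scheme with probability $\alpha$, and otherwise draw it from $q$. Then $\mathbb Ek=\alpha R$, and the expected cost including step 1 is

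$$O\big(U\sqrt{s_0}+\alpha R\tau/\sqrt{s_0}\big)=O\big(U+\sqrt{\alpha RU\tau}\big).$$

The expected number of messages is $O(U+\alpha R\tau/s_0)=O(U)$. Step 1, the pilot, and the batches take at most four stages in expectation.

*Distinct draws.* Take $s_0=\lceil R\tau/U\rceil$. If $\mathcal A$ is the set already chosen, put

$$c_{ij}=\alpha\mathbf 1\{i=j\}+(1-\alpha)q_i,\qquad c_j=\sum_{i\notin\mathcal A}c_{ij}.$$

Draw $j$ by screening with $w_j=N_jc_j$ and $k=1$. Then choose $i\notin\mathcal A$ with probability $c_{ij}/c_j$. The probability of obtaining $i$ is proportional to $\sum_jN_jr_jc_{ij}$, and hence to $p_i$. Repeating this $R$ times gives the stated bounds and proves *Theorem 1*. ∎

*Proof of Proposition 1.* By *Lemma 1*, $r_i\le v_{i,s}\le2\tau r_i/\max(s,1)$. Exactness follows as above. The initial reports cost $U$. For $s\ge1$, a proposal evaluates $\nabla f_i(o_i^s)$ only if $\theta\le v_{i,s-1}$, which has probability at most $2\pi\tau/\max(s-1,1)$. By Wald's identity, one draw costs at most $2\tau(2+\ln\tau)$ in expectation. At most $R$ such draws are needed, and training the selected devices adds at most $R\tau$. ∎

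### 4. Proof of Theorem 2

Take $b=0$. We construct a *light* loss and a *heavy* loss whose update norms differ greatly, but which cannot be told apart with $n$ evaluations.

*The losses.* Let $v_1,\dots,v_n$ be orthonormal and $y_j=\langle v_j,x\rangle$. For $K\ge1$, let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(t)=\min\{(t-1)_+,K^2\}$ for $t\ge0$. Define

$$F_\beta(x)=\frac18\Big[-Ky_1+\sum_{j<n}\phi(y_j-y_{j+1})+\beta\phi(y_n)\Big],\qquad\beta\in\{1,0,-3\}.$$

Each $F_\beta$ is $\frac12$-smooth and $\ell$-Lipschitz with $\ell=K+nK^2$. It is convex for $\beta\ge0$. Let $r(\beta)$ be its $\tau$-step update norm. The light loss is $F_1$, and $r(1)>0$ by *Lemma 1*.

For the convex case, take $K=1$ and heavy loss $F_0$. The point $x^*=\sum_j2(n-j+1)v_j$ minimizes $F_1$, so Eq. **S2** gives $r(1)\le2\|x^*\|\le4n^{3/2}$. Under $F_0$, each step increases $\sum_jy_j$ by exactly $1/8$, so $r(0)\ge\tau/(8\sqrt n)$. Thus

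$$r(0)/r(1)\ge\tau/(32n^2). \tag{S6}$$

For the nonconvex case, take $n=\lfloor\tau/20\rfloor\ge2$ and heavy loss $F_{-3}$. As $K\to\infty$, $\phi'(Kt)/K\to t$ uniformly on bounded sets. The coordinates of the first $\tau$ iterates, divided by $K$, therefore converge to those of the recursion $y\mapsto Ay+e_1/8$ started at zero. Here $A$ has nonnegative entries, $A_{j+1,j}=1/8$, and $A_{nn}=5/4$.

After $\tau$ steps, the last coordinate of this recursion is at least $8^{-n}(5/4)^{\tau-n}>e^{\tau/10}$. On the other hand, $r(1)\le\tau K/8$. Hence, for large $K$ and $\tau\ge20\ln U$,

$$r(-3)/r(1)\ge8e^{\tau/10}/\tau\ge e^{\tau/20}\ge U. \tag{S7}$$

Both the iterates and the approximation errors grow by at most a constant factor per step, so $K=e^{O(\tau)}$ suffices.

*Hiding the losses from distant queries.* Put $B=9\ell\tau$ and $W(x)=2\ell(\sqrt{\|x\|^2+B^2}-2B)$. Replace each $F$ by the smoothed maximum

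$$\overline F=\tfrac12(F+W)+\psi(F-W),$$

where $\psi(t)=|t|/2$ for $|t|\ge\ell B$ and $\psi(t)=(t^2+\ell^2B^2)/(4\ell B)$ otherwise. Since $|F(x)|\le\ell\|x\|$, we have $\overline F=F$ on $\|x\|\le B/4$ and $\overline F=W$ on $\|x\|\ge5B$. The iterates stay within distance $\ell\tau<B/4$ of the origin, so they are unchanged.

Along any unit-speed line, $\overline F''$ is almost everywhere a convex combination of $F''$ and $W''$, plus a term between $0$ and $(3\ell)^2/(2\ell B)\le1/2$. Also $0\le W''\le2\ell/B\le1/2$. Thus $\overline F$ is 1-smooth, and it is convex whenever $F$ is.

*Indistinguishability.* Choose the vectors $v_j$ uniformly at random, independently for each device. Fix a device $i$. Consider an auxiliary run in which its $k$th query, for $k\le n$, is answered after deleting from $F_\beta$ the last term and all summands with $j\ge k$. Stop this run if an $(n+1)$th query to $i$ is requested.

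The $k$th answer involves only $v_1,\dots,v_k$ and does not involve $\beta$. So the $k$th query $x$ depends on the vectors of device $i$ only through $v_1,\dots,v_{k-1}$. Given these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives

$$\Pr\big(\|x\|\le5B,\ |\langle v_j,x\rangle|>\tfrac12\big)\le\frac{100B^2}{d-n}.$$

For $d\ge n+10^4n^2B^2$, with probability at least $0.99$ none of these events occurs for any $k\le j\le n$. In that case, at each query, either $\|x\|>5B$ or the deleted terms have zero value and gradient. The auxiliary run then agrees with both the light run and the heavy run until it stops.

Let $\mathcal E_i$ be the event that $i$ is selected, and let $Q_i$ be its number of evaluations. With the other devices' losses the same in both runs, we conclude that

$$\Pr\nolimits_{\rm heavy}(\mathcal E_i)\le\Pr\nolimits_{\rm light}(\mathcal E_i)+\Pr\nolimits_{\rm light}(Q_i>n)+0.01. \tag{S8}$$

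*Counting evaluations.* Give light losses to a group of $M\ge20R$ devices, and zero losses to any others. Suppose that the heavy norm is at least $M/(\alpha R)$ times the light norm.

At most $R$ devices are selected, so at least $M/2$ members of the group have $\Pr_{\rm light}(\mathcal E_i)\le0.1$. If one such member alone is made heavy, then

$$p_i\ge\frac{\alpha}{1+\alpha R}\ge\frac1{2R}.$$

Both kinds of exact sampling then select it with probability at least $1-e^{-1/2}>0.39$, so $\Pr_{\rm heavy}(\mathcal E_i)\ge0.29$. Eq. **S8** gives $\Pr_{\rm light}(Q_i>n)\ge0.18$. The expected cost within the all-light group is therefore at least

$$0.09\,M(n+1). \tag{S9}$$

In the convex case, Eq. **S6** permits $n=\lfloor\sqrt{\alpha R\tau/(32M)}\rfloor$. If this is zero, use instead the light loss $\frac12\|x-e_1\|^2$ and the heavy loss $\frac12\|x-Me_1\|^2$. Their update norms are $1$ and $M$, and Eq. **S8** with $n=0$ is immediate.

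Part 1 follows by taking $M=U$. For part 2, form $\lfloor U/(20R)\rfloor$ disjoint groups of size $M=20R$. In a single stage, the work of a device does not depend on the other devices' losses. Eq. **S9** therefore holds in every group at once when all $U$ losses are light, and summing gives $\Omega(U\sqrt{\alpha\tau})$. Part 3 follows from Eqs. **S7** and **S9** with $M=U$. In each case, some fixed choice of the random vectors attains the averaged bound. ∎

### 5. Proof of Theorem 3

Since $T$ is nonexpansive and the noise has conditional mean zero, each SGD step adds at most $\sigma^2$ to the mean squared distance from the noiseless trajectory. Thus the result $z$ of $n$ SGD steps from $y$ satisfies

$$\mathbb E\big[\|z-T^ny\|^2\mid y\big]\le n\sigma^2. \tag{S10}$$

Let $r_i$ still denote the noiseless update norm, and put $a_i=r_i+\sigma\sqrt\tau$. Eq. **S10** gives

$$\mathbb E\|\Delta_i\|^2\le a_i^2,\qquad a_i\le\mathbb E\|\Delta_i\|+2\sigma\sqrt\tau. \tag{S11}$$

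**Lemma 2.** *Let $1\le n\le\tau$ be an integer and $t=\min(n,\tau/n)^{1/4}$. With $2n$ evaluations, device $i$ can compute a score $S>0$ such that*

$$\mathbb E[a_i/S]\le2,\qquad\mathbb ES\le C_1\frac{\tau}{nt}\,a_i,$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Drop the index $i$ and put $h=nt\le\tau$. Run $n$ steps of the method in Eq. **8** from $b$ to obtain an approximation $y$ of $y^*=P_hb$. Run $n$ SGD steps from $y$ to obtain $z$. Set

$$S=2\|y-b\|+\frac{2\tau}n\big(\|z-y\|+\sigma\sqrt n\big).$$

Nonexpansiveness of $T^\tau$ and *Lemma 1*, applied from $y$, give $r\le2\|y-b\|+2(\tau/n)\|T^ny-y\|$. Since $\sqrt\tau\le\tau/\sqrt n$, it follows that $a\le S+2(\tau/n)\|z-T^ny\|$. Dividing by $S\ge2\tau\sigma/\sqrt n$ and using Eq. **S10** proves the first bound.

For the second bound, let $\delta=\|b-y^*\|$ and $x_\tau=T^\tau b$. Convexity at $y^*$ and the sum of Eq. **S2** give

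$$\frac{\delta^2-\delta r}h\le f(x_\tau)-f(y^*)\le\frac{\delta^2-\|x_\tau-y^*\|^2}{2\tau}\le\frac{\delta r}\tau\le\frac{\delta r}h.$$

Hence $\delta\le2r$. Since $t^3\le n$, Eq. **8** gives $\mathbb E\|y-y^*\|=O(\delta/t+\sigma t\sqrt n)$. Moreover,

$$\|T^ny-y\|\le2\|y-y^*\|+n\|\nabla f(y^*)\|=2\|y-y^*\|+\delta/t.$$

Together with Eq. **S10** and $nt\le\tau$, these bounds yield $\mathbb ES=O\big((\tau/n)(r/t+\sigma t\sqrt n)\big)$. Finally, $t^2\le\sqrt{\tau/n}$ gives $t\sqrt n\le\sqrt\tau/t$, which proves the claim. ∎

*The procedure.* For $0\le j\le J=\lfloor\log_2\tau\rfloor$, let $n_j=2^j$ and $t_j=\min(n_j,\tau/n_j)^{1/4}$. Note that $\sum_jt_j^{-1/2}=O(1)$. Set $L_j=\lceil R\tau/(n_j\sqrt{t_j})\rceil$ for $j<J$, and $L_J=R$.

The CC maintains a list of pairs $(i_l,\omega_l)$, each consisting of a device and a weight. Initially it lists every device $i$ once, with weight $N_i/N$. In stage $j$, each entry receives a fresh independent score $S_l$ from *Lemma 2* with $n=n_j$. Writing $Z=\sum_l\omega_lS_l$, the CC forms the next list from $L_j$ independent draws. Each draw picks entry $l$ with probability $\omega_lS_l/Z$ and gives it the weight $Z/(L_jS_l)$.

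For each of the $R$ final entries, the corresponding device runs $\tau$ fresh SGD steps from $b$. The output $\widehat\Delta$ is the weighted sum of these updates. A device that appears several times uploads one combined vector. The total cost is

$$2U+\sum_{j<J}2L_jn_{j+1}+R\tau=O(U+R\tau).$$

*Mean and variance.* For a function $\varphi$ on the devices, let $\mu_j(\varphi)=\sum_l\omega_l\varphi(i_l)$, summed over the list entering stage $j$. Given the list and its scores, $\mu_{j+1}(\varphi)$ has mean $\mu_j(\varphi)$. If $\|\varphi(i)\|\le a_i$ for all $i$, its conditional variance is at most

$$\frac1{L_j}\Big(\sum_l\omega_lS_l\Big)\Big(\sum_l\frac{\omega_la_{i_l}^2}{S_l}\Big).$$

Expand the product and average over the scores. The diagonal terms equal $\omega_l^2a_{i_l}^2$, and the other terms factor by independence. By *Lemma 2*, the result is at most $\eta_j\mu_j(a)^2$, where

$$\eta_j=\frac{2C_1\tau}{n_jt_jL_j},\qquad\eta=\sum_{j=0}^J\eta_j=O(1/R).$$

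Taking $\varphi=a$ gives $\mathbb E\mu_{j+1}(a)^2\le(1+\eta_j)\mathbb E\mu_j(a)^2$, so $\mathbb E\mu_j(a)^2\le e^\eta\mu_0(a)^2$ for all $j$.

Now take $\varphi(i)=\mathbb E\Delta_i$. The sequence $\mu_0(\varphi),\dots,\mu_J(\varphi),\widehat\Delta$ is a martingale, which proves unbiasedness. The variance bound above also covers its last increment, because $\mathbb E\|\Delta_i\|^2\le a_i^2$. Orthogonality of the increments gives

$$\mathbb E\|\widehat\Delta-\mathbb E\widehat\Delta\|^2\le\eta e^\eta\Big(\sum_i\frac{N_i}Na_i\Big)^2.$$

Applying Eq. **S11** and restoring the step size $\lambda$ proves Eq. **7**. ∎
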